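\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Fixed-time safe set-point tracking of non-monotone pure-feedback systems via static continuous feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-time set-point tracking is studied for known, smooth, single-input pure-feedback systems with a constant output constraint, which may be two-sided, one-sided or absent. The connections between the cascades are assumed to be coercive: each tends to infinities of opposite signs as its last argument tends to $\pm\infty$. They may fold and reverse their direction. Suppose that the order is at least three and that there is a smooth curve of steady states, one for each set-point, along which every connection has a zero of constant odd order. It is proved that, for every $T>0$, a continuous, static, time-invariant feedback of the state and the set-point keeps the constraint, stabilizes the steady state, and reaches it exactly within time $T$ from every admissible initial state. For generic coercive systems of order at least three this gives an exact criterion: such a feedback exists if and only if the steady-state equations have a solution that depends continuously on the set-point. Both results fail for order two, and both fail if coercivity is weakened to surjectivity.
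\end{abstract}

\section{Introduction}

A controller is judged largely by how soon it settles. An equilibrium is called {\bf fixed-time stable} when it is stable and all solutions reach it within a common time. Homogeneity in the bi-limit \cite{APA} yields this property, and \cite{Pol} showed how to assign the time bound for controllable linear plants. A recent survey is \cite{Bin}. The simplest controller one can hope for is a continuous function of the state and the set-point, with no clock, no internal state and no switching logic.

This paper asks which {\bf pure-feedback systems} admit such a controller. In these systems each state is driven by the next one through a nonaffine connection $\dot x_i=f_i(x_1,\dots,x_{i+1})$. Global designs usually assume that $f_i$ is affine in $x_{i+1}$, as in \cite{HLY}, or that $\partial f_i/\partial x_{i+1}$ is bounded away from zero, as in \cite{BR}. Local continuous stabilizers at singular equilibria were obtained in \cite{CP,CA}, and finite-time ones in \cite{Hong}. Reference \cite{Tsi} gave a global extension of \cite{CP} using feedback integrators. If the connections are merely surjective, the system is still globally controllable \cite{KP}. The closest earlier result is that of Pavlichkov and Ge \cite{PG}, who stabilized a regular equilibrium of such a system globally and asymptotically by \emph{time-periodic} feedback. They also observed that a static stabilizer may not exist. Topological necessary conditions for static stabilization remain an active subject \cite{Cor,JSJ}.

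Safety adds constraints to the problem. Output constraints can be enforced by barrier Lyapunov functions \cite{TGT} and, for linearizable plants, by fixed-time nonovershooting feedback \cite{PK}. Guo, Hu, Hao, \v{C}elikovsk\'y and Hu \cite{Guo} proposed a transformation that treats constrained and unconstrained states alike, together with an adaptive dynamic controller for practical fixed-time tracking; see also \cite{Guo2}. Their formulation puts no sign condition on the inner connections, and their example has the folded connection $\dot x_1=x_1+x_2+x_2^2$. Some condition is nevertheless needed. In that example $\dot x_1\ge x_1-1/4$, so no input keeps $x_1$ bounded when $x_1(0)>1/4$.

It is therefore natural to ask what should replace monotonicity. To the best of our knowledge, this has not been answered for static fixed-time feedback. There are two difficulties. First, a folded connection has no continuous inverse, so a continuous virtual control has to pass through values that push in the wrong direction. Second, the zeros of $f_1$ can separate the steady states from all the states at which the output moves quickly. The contributions are the following.

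1) For coercive systems of order $n\ge3$, a sign condition is needed only along \emph{one curve of steady states}. Under it, global exact set-point tracking within any prescribed time is achieved by continuous static feedback, with or without an output constraint, and with no upper bound on the growth of the nonlinearities (Theorem \ref{th1}).

2) For generic coercive systems of order $n\ge 3$, the problem is solvable if and only if the steady state can be chosen continuously in the set-point. Thus, whenever a continuous time-invariant dynamic controller stabilizes all set-points globally and asymptotically, a static one does so within any prescribed time (Theorem \ref{th2}).

3) The order three is a sharp threshold. For a second-order system satisfying all the other assumptions, the settling time of every continuous static feedback grows at least linearly with the width of the constraint (Theorem \ref{th3}).

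Unlike in \cite{Guo}, the plant is known here, since the question is what feedback can achieve at all. The design uses partitions of unity as in \cite{Art} and homogeneous backstepping as in \cite{PAC,CP,Hong}. The treatment of the first difficulty is related to patchy feedback \cite{AB}, which is discontinuous, and to the strictification of Lyapunov functions \cite{MM}. The main new construction addresses the second difficulty. It uses the third state to carry slow solutions across the zeros of $f_1$.

Section \ref{sec2} collects the preliminaries and states the problem. Section \ref{sec3} presents the main results, Section \ref{sec4} gives examples, and Section \ref{sec5} concludes. The design and the proofs are in the appendices.

\section{Preliminaries and problem formulation}\label{sec2}

\subsection{Preliminaries}

Smooth means $C^\infty$. The derivative of a function $V$ along a vector field $X$ is written $XV$.

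\begin{definition}
Let $X$ be a continuous vector field on an open set $\mathcal D$. An equilibrium is \emph{fixed-time stable on $\mathcal D$ with bound $T$} if it is Lyapunov stable and every maximal solution starting in $\mathcal D$ exists in $\mathcal D$ for all $t\ge0$ and equals the equilibrium for $t\ge T$.
\end{definition}

For $\kappa>0$ and $0<\theta<1$, put
\begin{equation}\label{rho}
\rho(V)=\kappa\,(V^{1-\theta}+V^{1+\theta}).
\end{equation}

\begin{lemma}[\cite{PPS}]\label{lem:lyap}
Let $V$ be $C^1$, positive definite and radially unbounded on $\R^n$, and let $XV\le-\rho(V)$ outside the origin. Then the origin is fixed-time stable on $\R^n$ with bound $\pi/(2\kappa\theta)$.
\end{lemma}

Indeed, $\frac{d}{dt}\arctan V^\theta\le-\kappa\theta$ while $V>0$.

An \emph{interval field} on a manifold $M$ assigns a nonempty interval $J(m)\subset\R$ to each point $m$, in such a way that $\{(m,a):a\in J(m)\}$ is open. A \emph{selection} is a function $a$ with $a(m)\in J(m)$.

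\begin{lemma}\label{lem:sel}
Every interval field has a smooth selection. If a smooth function is a selection on a closed set, the selection can be taken equal to it near that set.
\end{lemma}

\begin{proof}
Constant selections exist locally, and the given function is a selection near the closed set. Combine them by a partition of unity.
\end{proof}

The next lemma says that a Lyapunov function can be repaired, at arbitrarily small cost, on a set that solutions cross transversally.

\begin{lemma}\label{lem:cor}
Let $Y_t$ be vector fields on an open set $\Omega\subset\R^l$, jointly continuous in the point and in a parameter $t$ from a compact set. Let $Z\subset\Omega$ be the union of compact sets $Z_k$ forming a locally finite family in $\R^l$. Suppose that for each $k$ a smooth function $\ell_k$ satisfies $\ell_k=0$ and $Y_t\ell_k>0$ on $Z_k$ for all $t$. Then, for any positive continuous functions $\eta,C$ on $\Omega$, there is a smooth $\phi$ on $\R^l$ with support in $\Omega$ such that, for all $t$,
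\[
|\phi|<\eta\ \text{ and }\ Y_t\phi<\eta\ \text{ on }\Omega,\qquad Y_t\phi<-C\ \text{ on }Z .
\]
\end{lemma}

\begin{proof}
Take smooth $\chi_k\ge0$, equal to $1$ on $Z_k$, with compact and locally finite supports in $\Omega$ on which $Y_t\ell_k>0$. For $\phi_k=-c_k\chi_k\arctan(\ell_k/c_k^2)$ we have
\[
Y_t\phi_k=-c_k\arctan(\ell_k/c_k^2)\,Y_t\chi_k-\frac{\chi_k\,Y_t\ell_k}{c_k(1+\ell_k^2/c_k^4)} .
\]
As $c_k\downarrow0$, both $\phi_k$ and the first term tend to zero uniformly. The second term is nonpositive and tends to $-\infty$ uniformly on $Z_k$. For $k=1,2,\dots$, choose $c_k$ so that $|\phi_k|$ and $Y_t\phi_k$ are less than $2^{-k}\eta$, and $Y_t\phi_k<-C-\eta$ on $Z_k$. Put $\phi=\sum\phi_k$.
\end{proof}

To choose a positive smooth function \emph{small} means to bound it and its first derivatives by a prescribed positive continuous function. This is always possible: sum a locally finite partition of unity with small positive coefficients.

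\subsection{Problem formulation}

The plant is
\begin{equation}\label{sys}
\dot x_i=f_i(\bar x_i,x_{i+1}),\quad i=1,\dots,n,\qquad x_{n+1}=u,\qquad y=x_1,
\end{equation}
where $\bar x_i=(x_1,\dots,x_i)$ and $x=\bar x_n$. The output must remain in
\[
I=(-h_1,h_2),\qquad h_1,h_2\in(0,+\infty].
\]
Write $\mathcal D=I\times\R^{n-1}$. Each $f_i$ is smooth on $I\times\R^i$.

\begin{assumption}[coercivity]\label{ass1}
For each $i$ there is $\sigma_i\in\{-1,1\}$ such that $\sigma_i\sgn(a)f_i(\bar x_i,a)\to+\infty$ as $|a|\to\infty$, uniformly for $\bar x_i$ in compact sets.
\end{assumption}

For instance, $f_i$ may be any polynomial of odd degree in $x_{i+1}$ whose coefficients are smooth in $\bar x_i$ and whose leading coefficient has no zero. The set of steady states is
\[
E=\{(x,u)\in I\times\R^n: f_1=\dots=f_n=0\}.
\]

\begin{definition}
A \emph{branch} is a continuous map $e=(e_1,\dots,e_{n+1}):I\to E$ with $e_1(r)=r$. It is \emph{odd} if it is smooth and there are odd integers $p_i\ge1$ and nowhere vanishing functions $g_i$ such that
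\[
f_i\big(\bar e_i(r),e_{i+1}(r)+a\big)=g_i(r)a^{p_i}+O(a^{p_i+1})\quad\text{as }a\to0
\]
for all $r\in I$ and $i=1,\dots,n$. It is \emph{regular} if it is odd with all $p_i=1$.
\end{definition}

By the implicit function theorem, a branch on which no $\partial f_i/\partial x_{i+1}$ vanishes is regular. The set $E$ may have any number of other components. The next assumption is used only for the exact criterion.

\begin{assumption}[nondegeneracy]\label{ass2}
At every point of $E$ where some $\partial f_i/\partial x_{i+1}$ vanishes, the restriction of $x_1$ to $E$ has a local extremum.
\end{assumption}

\begin{remark}\label{rem:gen}
Assumption \ref{ass2} is generic. Let $E_1=I$, and let $E_{i+1}$ be the zero set of $f_i$ on $E_i\times\R$. By Thom's transversality theorem, the following holds when $f_1,\dots,f_n$ are chosen in turn from residual sets. Each $E_{i+1}$ is a smooth curve, and its projection to $E_i$ has only nondegenerate critical points, none of them over a critical point of $x_1|_{E_i}$. Then $x_1$ is a Morse function on $E=E_{n+1}$, and its critical points are the points named in the assumption.
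\end{remark}

Given $T>0$, \textbf{Problem $\mathrm P(T)$} is to find a continuous $k:\mathcal D\times I\to\R$ with the following property. For every set-point $r\in I$, system \eqref{sys} with $u=k(x,r)$ has an equilibrium with $y=r$ that is fixed-time stable on $\mathcal D$ with bound $T$. In particular, the output constraint is never violated.

\begin{remark}
A two-sided bound on a state $x_j$ with $j\ge2$, or on $u$, is incompatible with arbitrarily small $T$. It bounds the speed of the preceding states in a fixed neighbourhood of their target. For this reason only the output is constrained.
\end{remark}

\section{Main results}\label{sec3}

\subsection{Transformation of the constraint}\label{sec31}

If $h_1$ and $h_2$ are finite, apply to $x_1$ and to $r$ the transformation of \cite{Guo},
\[
\xi(x_1)=\frac{h_1+h_2}{4}\ln\frac{h_1+x_1}{h_2-x_1}.
\]
For a half-line use $\ln(h_1+x_1)$ or $-\ln(h_2-x_1)$, and for $I=\R$ use the identity. In each case $\xi:I\to\R$ is a diffeomorphism, and $f_1$ is multiplied by $\xi'(x_1)>0$. Coercivity, odd branches and Problem $\mathrm P(T)$ are unaffected, so the design may assume $I=\R$.

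Given an odd branch, put $z_i=x_i-e_i(r)$ for $i=1,\dots,n+1$. The error system is
\begin{equation}\label{err}
\dot r=0,\qquad \dot z_i=F_i(r,\bar z_i,z_{i+1}):=f_i\big(\bar e_{i+1}(r)+\bar z_{i+1}\big),\quad i=1,\dots,n.
\end{equation}

\subsection{Control design and convergence analysis}

The controller has the form
\begin{equation}\label{ctrl}
u=e_{n+1}(r)+\alpha_n\big(r,x-\bar e_n(r)\big),
\end{equation}
where $\alpha_n$ is constructed recursively in Appendix \ref{appA}. The recursion rests on two ideas.

For $i\ge2$, the $i$th virtual control stays close to the branch where the preceding states are nearly at rest on it. Elsewhere it is supplied by coercivity. The transition between the two passes through values of the wrong sign. It is placed where some preceding state is moving, on a polyhedral surface that all the relevant velocities cross transversally. Lemma \ref{lem:cor} then absorbs its effect.

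This is impossible for $i=1$, because there is no preceding state. The first virtual control therefore only creates a channel in which the output approaches $r$ slowly. We build a second, fast channel beyond the zeros of $f_1$, and place thin gates along the slow one. At a gate, $x_3$ is driven to a value that carries $x_2$ into the fast channel. By continuity, some solutions are carried only part of the way and fall back. A common Lyapunov function shows that these failures cost little time in total.

\begin{theorem}\label{th1}
Let $n\ge3$, let Assumption \ref{ass1} hold, and let system \eqref{sys} have an odd branch $e$. Then Problem $\mathrm P(T)$ is solvable for every $T>0$. The equilibrium is $\bar e_n(r)$, and the feedback is smooth outside the set $\{x=\bar e_n(r)\}$.
\end{theorem}

The hypotheses on the connections hold automatically in the classical case $|\partial f_i/\partial x_{i+1}|\ge\underline g>0$. For generic coercive plants, the hypothesis on the branch is also necessary.

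\begin{theorem}\label{th2}
Let $n\ge3$ and let Assumptions \ref{ass1} and \ref{ass2} hold. The following statements are equivalent.
\begin{enumerate}
\item[(1)] System \eqref{sys} has a branch.
\item[(2)] There is a controller $\dot x_c=k_c(x,x_c,r)$, $u=k(x,x_c,r)$, with $x_c\in\R^l$, $l\ge0$, and with $k_c,k$ continuous, such that for each $r\in I$ the closed loop has an equilibrium with $y=r$ that is globally asymptotically stable on $\mathcal D\times\R^l$.
\item[(3)] Problem $\mathrm P(T)$ is solvable for every $T>0$.
\end{enumerate}
\end{theorem}

The restriction $n\ge3$ cannot be removed.

\begin{theorem}\label{th3}
Let $I=(-h,h)$ with $0<h\le\infty$. The system
\begin{equation}\label{planar}
\dot x_1=x_2^3-x_2,\qquad \dot x_2=u
\end{equation}
satisfies Assumptions \ref{ass1} and \ref{ass2} and has a regular branch. If a continuous static feedback makes an equilibrium with $y=0$ fixed-time stable on $\mathcal D$ with bound $T$, then $T\ge\frac{3\sqrt3}{2}h$. In particular, no such feedback exists when $h=\infty$.
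\end{theorem}

The design also tracks slowly varying references exactly.

\begin{corollary}\label{cor}
In Theorem \ref{th1}, let the branch be regular. Fix $T>0$, a compact set $K\subset\mathcal D$ and a compact interval $I_0\subset I$. There are $\eta>0$ and a continuous law $u=k(x,y_d,\dot y_d,\dots,y_d^{(n)})$ with the following property. If $x(0)\in K$, $y_d\in C^n([0,\infty),I_0)$ and $|y_d^{(j)}|\le\eta$ for $1\le j\le n$, then $x$ and $u$ are bounded, $y(t)\in I$ for all $t\geq0$, and $y(t)=y_d(t)$ for $t\ge T$.
\end{corollary}

The proofs are given in Appendix \ref{appB}.

\section{Examples}\label{sec4}

Examples \ref{ex1} and \ref{ex2} apply the theorems. Examples \ref{ex3} and \ref{ex4} show the role of the two assumptions.

\begin{example}\label{ex1}
Let $n\ge3$ and $f_i=x_{i+1}^3-3x_{i+1}+\varphi_i(\bar x_i)$, where the $\varphi_i$ are smooth and $|\varphi_i|<2$. Every connection reverses its direction twice, and each set-point has $3^n$ steady states. Taking the middle root at each stage gives a regular branch, so $\mathrm P(T)$ is solvable for all $T$ and $I$. The same conclusion holds for \eqref{planar} after one integrator is added at its input.
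\end{example}

\begin{example}\label{ex2}
Consider
\[
\dot x_1=x_1+x_2^3-3x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=u .
\]
The steady states form the curve $x_1=3x_2-x_2^3$, which folds at $x_1=\pm2$. Its three monotone pieces lie over $(-2,\infty)$, $(-2,2)$ and $(-\infty,2)$. By Theorem \ref{th2}, $\mathrm P(T)$ is solvable for all $T$ if $\min(h_1,h_2)\le2$. Otherwise even statement (2) fails.
\end{example}

\begin{example}\label{ex3}
Coercivity cannot be weakened to surjectivity. Let $I=\R$ and
\[
\dot x_1=x_2^3-x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=u\big(\sin u+\cos(x_1x_2)\big).
\]
Each connection is onto, and $(r,0,0,0)$ is a regular branch. Let $k$ be any continuous feedback. On each of the lines $x_2=\pm1$, $x_3=0$, the function $\sin k+\cos x_1$ is nonnegative at $x_1=0$ and nonpositive at $x_1=\pi$. Hence the closed loop has at least two equilibria, and the conclusion of Theorem \ref{th1} fails.

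For Theorem \ref{th2}, take instead $f_3=u(1+u^2)\sin u+1$, with the same $f_1$ and $f_2$, as a starting point, and modify it near the two lines as follows. Let $\varphi$ be a smooth function with $\varphi(0)=0$ and $\varphi(\pm1)=1$, and put
\[
f_3=(1+u^2)\sin\!\Big(u-\frac{4\pi\,\varphi(x_2)}{1+\exp(-4(u+x_1))}\Big).
\]
This function is onto in $u$, because the argument of the sine differs from $u$ by a bounded amount. The branch $(r,0,0,0)$ is regular. For $x_2=\pm1$, put $t=u+x_1$. The zero curves of $f_3$ are then
\[
x_1=t-\frac{4\pi}{1+\exp(-4t)}-j\pi,\qquad j\in\mathbb Z .
\]
They have only nondegenerate folds, so Assumption \ref{ass2} holds. Suppose that a continuous feedback avoids these curves on one of the two lines. Then $B(t)=t-4\pi/(1+\exp(-4t))$ satisfies $j\pi<B(t(x_1))-x_1<(j+1)\pi$ for a fixed $j$ and all $x_1$. Hence $t(x_1)$ runs from $-\infty$ to $+\infty$, while $B(t(x_1))$ never drops by $\pi$ or more as $x_1$ increases. This contradicts $B(-1)-B(1)>\pi$. Again the closed loop has at least two equilibria.
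\end{example}

\begin{example}\label{ex4}
Assumption \ref{ass2} cannot be dropped from Theorem \ref{th2}. Let $I=\R$ and
\[
\dot x_1=x_2^3-x_1x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=u .
\]
This system is coercive and has the branch $(r,0,0,0)$. Its steady states form four arcs meeting at the origin. Suppose that $k$ solves $\mathrm P(T)$. The equilibrium is continuous in $r$ (see the proof of Theorem \ref{th2}), so for $r>0$ it uses only one of the three arcs in $x_1>0$. Let $m_1=(-1,0,0)$, and let $m_2\neq0$ lie on an unused arc. The product $k(m_1,r)k(m_2,r)$ has no zero for $r>-1$.

For $r>0$ the product is positive, since the equilibrium does not separate $m_1$ from $m_2$. For $-1<r<0$ it is negative. Indeed, the equilibrium then separates them, and Brockett's condition \cite[Chapter 11]{Cor} forces $k$ to take both signs on the steady states. This is a contradiction.
\end{example}

\section{Conclusions}\label{sec5}

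For known coercive pure-feedback systems of order at least three, one odd branch of steady states suffices for safe set-point tracking within any prescribed time by continuous static feedback. For generic such systems, the existence of a branch is necessary and sufficient. In order two there is an additional speed limit, which can make the constrained and unconstrained problems behave differently. The feedback is built from cutoff functions, has no closed form, and may have very large gains. Gain estimates, uncertain plants, and an exact criterion without Assumption \ref{ass2} are not treated here.

\appendix

\section{Design process of the controller}\label{appA}

Assume the hypotheses of Theorem \ref{th1}, and consider system \eqref{err}.

\subsection{Notation and auxiliary lemmas}

Let $M_i=\R^{1+i}$ be the space of $(r,\bar z_i)$, and put $O_i=\{\bar z_i=0\}$ and $M_i^*=M_i\setminus O_i$. With $\partial_j=\partial/\partial z_j$, define on $M_i$
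\[
L_i=\sum_{j<i}F_j\partial_j,\qquad X_a=L_i+F_i(\cdot,a)\partial_i,\qquad L_i^0=\sum_{j<i}g_j(r)z_{j+1}^{p_j}\partial_j .
\]
Put $\gamma_j=e_j(r+z_1)-e_j(r)$ and $\Gamma_i=\{z_j=\gamma_j,\ 2\le j\le i\}\supset O_i$, so that $\Gamma_1=M_1$. By Taylor's formula,
\begin{equation}\label{factor}
F_i(m,a)=(a-\gamma_{i+1})^{p_i}\hat g_i(m,a),\qquad m\in\Gamma_i,
\end{equation}
where $\hat g_i$ is smooth and nonzero at $a=\gamma_{i+1}$. By induction on $i$, the functions $F_1,\dots,F_{i-1}$ vanish on $\Gamma_i$ and have no other common zero in some neighbourhood of $\Gamma_i$.

Give $r$ weight zero and $z_i$ the weight $w_i$, where $w_{n+1}=1$ and $w_i=p_iw_{i+1}+1$. Homogeneity refers to these weights, and $\|\bar z_i\|=\sum_{j\le i}|z_j|^{1/w_j}$. Put $N=2w_1\cdots w_n$, and take $\theta=1/(2N)$ in \eqref{rho}. The four lemmas below hold for every $\kappa>0$.

\begin{definition}
A function $V\in C^1(M_i)$ is \emph{admissible} if it is positive on $M_i^*$, the map $(r,V)$ is proper, and near $O_i$ it equals a homogeneous $C^1$ function $V^0$ of degree $N$ such that $L_i^0V^0<0$ at the zeros of $\partial_iV^0$ in $M_i^*$.

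A pair $(V,\alpha)$ is \emph{admissible} if, in addition, $\alpha$ is continuous on $M_i$, smooth on $M_i^*$, and near $O_i$ equals a homogeneous function $\alpha^0$ of degree $w_{i+1}$ with
\begin{equation}\label{hom}
L_i^0V^0+g_i\,(\alpha^0)^{p_i}\partial_iV^0<0\quad\text{on }M_i^* .
\end{equation}
\end{definition}

The goal is an admissible pair on $M_n$ that satisfies, on all of $M_n^*$,
\begin{equation}\label{fast}
X_\alpha V<-\rho(V).
\end{equation}

\begin{lemma}\label{lem:in}
(a) For an admissible pair, each point of $O_i$ has a neighbourhood on which $X_\alpha V+\rho(V)\le-c_0\|\bar z_i\|^{N-1}$ for some $c_0>0$.

(b) Let $V$ be admissible, with $\partial_iV\ne0$ on $\Gamma_i\setminus O_i$. Then there is an admissible pair $(V,\alpha)$ with $F_i(\cdot,\alpha)\,\partial_iV<0$ on $\Gamma_i\setminus O_i$.
\end{lemma}

\begin{proof}
(a) The left side of \eqref{hom} is negative and homogeneous of degree $N-1$. With $z_{i+1}=\alpha^0$ we have, for $j\le i$,
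\[
F_j-g_jz_{j+1}^{p_j}=O\big(|\bar z_j|+|z_{j+1}|^{p_j+1}\big)=O(\|\bar z_i\|^{w_j}).
\]
These remainders contribute $O(\|\bar z_i\|^N)$ to $X_\alpha V$. Moreover, $\rho(V)=O(\|\bar z_i\|^{N-1/2})$.

(b) The values $\alpha^0$ satisfying \eqref{hom} form an interval field on $\{|\bar z_i|=1\}$. Take a smooth selection and extend it homogeneously.

For $m\in\Gamma_i\setminus O_i$, let $J(m)$ consist of those $a$ for which $F_i(m,a)\partial_iV(m)<0$ and $\hat g_i(m,\cdot)$ has no zero on the closed segment from $\gamma_{i+1}$ to $a$. Off $\Gamma_i$, put $J=\R$. By \eqref{factor}, $J$ is an interval field on $M_i^*$. By (a), $\alpha^0$ is a selection near $O_i$. Apply Lemma \ref{lem:sel}.
\end{proof}

For $1\le i<n$, the integer $q=N/w_{i+1}-1$ is odd. As in \cite{PAC,CP}, put
\[
\Psi_i(z,a)=\int_a^z(t^q-a^q)\,dt=\frac{z^{q+1}}{q+1}-za^q+\frac{q\,a^{q+1}}{q+1}.
\]

\begin{lemma}\label{lem:back}
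Let $(V,\alpha)$ be admissible on $M_i$, and let $\Lambda\in C^1(M_i)$ be positive and equal to $1$ near $O_i$. Then $V_+=V+\Lambda\Psi_i(z_{i+1},\alpha)$ is admissible on $M_{i+1}$, and $\partial_{i+1}V_+$ has the sign of $z_{i+1}-\alpha$. On the graph $z_{i+1}=\alpha$ we have $V_+=V$ and $L_{i+1}V_+=X_\alpha V$.
\end{lemma}

\begin{proof}
Near $O_i$, the functions $\alpha^q$ and $\alpha^{q+1}$ are homogeneous of degree at least $N-w_{i+1}>w_1$, so they are $C^1$. The added term is nonnegative and vanishes exactly on the graph, so its differential vanishes there. It tends to infinity with $|z_{i+1}|$, locally uniformly on $M_i$. Finally, $\partial_{i+1}V_+=\Lambda(z_{i+1}^q-\alpha^q)$. The same computation for the homogeneous parts, together with \eqref{hom}, gives admissibility.
\end{proof}

\begin{lemma}\label{lem:out}
Let $V$ be $C^1$ and $R$ continuous on $M_i^*$, with $L_iV<-R$ wherever $\partial_iV=0$. At those points put $J(m)=\R$. At the other points, let $J(m)$ be the unbounded component of $\{a:X_aV(m)<-R(m)\}$. Then $J$ is an interval field. In particular, $X_\beta V<-R$ on $M_i^*$ for some smooth $\beta$.
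\end{lemma}

\begin{proof}
Suppose that $\partial_iV(m)\ne0$. By coercivity, $X_aV$ tends to $-\infty$ at one end of the $a$-axis and to $+\infty$ at the other, uniformly near $m$. So $J(m)$ is a half-line, and openness follows by compactness.

Suppose that $\partial_iV(m)=0$, and fix $a$. For $(m',a')$ near $(m,a)$ with $\partial_iV(m')\neq0$, consider the half-line from $a'$ towards the end at which $F_i\,\partial_iV\to-\infty$. On it, coercivity gives $F_i\,\partial_iV\le C|\partial_iV(m')|$ with a constant $C$. This bound tends to zero as $m'\to m$, whereas $L_iV(m)+R(m)<0$. Hence $a'\in J(m')$.
\end{proof}

The function $\beta$ need not extend continuously to $O_i$. The next lemma replaces it near $\Gamma_i$.

\begin{lemma}\label{lem:join}
Let $i\ge2$, let $V$ be admissible on $M_i$, and let $\beta$ be smooth on $M_i^*$. Suppose that $X_\beta V<-\rho(V)$ on $U\setminus O_i$ for an open set $U\supset\Gamma_i$. Then there is an admissible pair $(\tilde V,\alpha)$ that satisfies \eqref{fast} on $U\setminus O_i$ and equals $(V,\beta)$ outside a closed set contained in $U$. Moreover, $|\tilde V-V|$ can be made less than any given positive continuous function on $M_i^*$.
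\end{lemma}

\begin{proof}
Shrink $U$ so that $F_1,\dots,F_{i-1}$ have no common zero in $U\setminus\Gamma_i$, and put $\Omega=U\setminus O_i$. On $\Gamma_i\setminus O_i$ we have $L_iV=0$, and therefore $F_i(\cdot,\beta)\partial_iV<0$. Let $\alpha'$ be given by Lemma \ref{lem:in}(b). The pair $(V,\alpha')$ satisfies \eqref{fast} on $U_0\setminus O_i$, for some closed neighbourhood $U_0\subset U$ of $O_i$.

We add to $V$ two functions from Lemma \ref{lem:cor}. Each time, $\eta$ is taken so small that the total change is less than $V/2$ and less than the given function. It is also taken so small that the strict inequalities already obtained on relatively closed subsets of $\Omega$ persist. The added functions vanish near $O_i$, so admissibility is kept.

\emph{First correction.} Let $Z=\Gamma_i\setminus\operatorname{int}U_0$. The function $-\sgn(\partial_iV)(z_i-\gamma_i)$ is smooth near $Z$ and vanishes on $Z$. Since $F_1=0$ on $Z$, its derivatives along $X_{\alpha'}$ and $X_\beta$ are both positive there. Apply Lemma \ref{lem:cor} to these two fields, with $C>|X_{\alpha'}V|+\rho(2V)$. The corrected function $V'$ satisfies \eqref{fast} with $\beta$ on $\Omega$, and with $\alpha'$ on $(U_0\cup\Gamma_i)\setminus O_i$. The latter inequality extends to $U_1\setminus O_i$ for an open set $U_1$ with $\Gamma_i\subset U_1\subset U$.

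\emph{Second correction.} Put $a_t=t\alpha'+(1-t)\beta$ for $0\le t\le1$. Let $D_0\subset U_1$ be a closed neighbourhood of $\Gamma_i$. At $m\in\partial D_0$ we have $F_j(m)\ne0$ for some $j<i$. The covectors that are positive on all the vectors $X_{a_t}(m)$ form an open set, which contains $dz_j$ or $-dz_j$. This set therefore contains a basis.

Consequently, $m$ is the centre of a small closed parallelepiped in $U_1\setminus\Gamma_i$, each of whose faces is crossed in one direction by all the fields $X_{a_t}$. Cover $\partial D_0$ by the interiors of a locally finite family of such parallelepipeds, and let $D$ be their union with $D_0$. Then $D\subset U_1$ is closed, and $\partial D$ lies in the union $Z'$ of the faces.

Apply Lemma \ref{lem:cor} to $Z'$ and the fields $X_{a_t}$, with $C>\max_t|X_{a_t}V'|+\rho(2V)$. The corrected function $\tilde V$ satisfies \eqref{fast} with $\beta$ on $\Omega$, with $\alpha'$ on $D\setminus O_i$, and with every $a_t$ on an open set $U_2\subset\Omega$ containing $\partial D$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $D$ and supported in the open set $D\cup U_2$. Put $\alpha=\chi\alpha'+(1-\chi)\beta$.
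\end{proof}

\subsection{The recursive design}

Consider the following statement.
\begin{itemize}
\item[$(\mathrm C_i)$] There is an admissible $V$ on $M_i$ such that $L_iV<-\rho(V)$ at all zeros of $\partial_iV$ in $M_i^*$.
\end{itemize}
Steps 1--3 prove $(\mathrm C_3)$. In these steps the lemmas are used with $\hat\rho=2\rho$ in place of $\rho$. A dot over a function of $(r,z_1,z_2)$ denotes its derivative along $L_3$. Cutoff functions are smooth and take values in $[0,1]$.

\medskip\noindent\textbf{Step 1.}
Let $V_1=z_1^{N/w_1}$, and take $\alpha_1$ from Lemma \ref{lem:in}(b). On the graph $z_2=\alpha_1$ we have $\dot V_1<0$ for $z_1\ne0$. On the same graph, $\dot V_1<-\hat\rho(V_1)$ for $0<V_1\le2c$, where $c=c(r)$ is a suitable positive smooth function.

Fix a nonincreasing cutoff $\varphi$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $z_1\neq0$, replace $z_2$ by the coordinate $\zeta$ defined by
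\[
z_2=\alpha_1\pm\big[k_1(\zeta-1)-k_2\varphi(\zeta)\big].
\]
On each of the halves $z_1>0$ and $z_1<0$, the sign is chosen so that $\dot V_1\to-\infty$ as $\zeta\to-\infty$. Take the positive smooth functions $k_1,k_2$ on $M_1^*$ sufficiently small and sufficiently large, respectively. Then
\begin{equation}\label{zones}
\begin{aligned}
\dot V_1&<-\omega(V_1)&&\text{if }0\le\zeta\le6,\\
\dot V_1&<-\hat\rho(V_1)&&\text{if }\zeta\le-1,\ \text{ or if }0\le\zeta\le6\text{ and }V_1\le2c,
\end{aligned}
\end{equation}
for some positive smooth function $\omega\le\hat\rho/5$ of $(r,V)$, $V>0$. Its argument $r$ is suppressed. Define
\begin{equation}\label{clock}
\Theta(V)=\int_c^V\frac{\hat\rho(t)}{t\,\omega(t)}\,dt,\qquad s=\Theta(V_1),\qquad\delta(s)=\frac{2^{-s}}{10}.
\end{equation}
For $V\ge c$ we have $\Theta(V)\ge5\ln(V/c)$. Hence $s\le3$ implies $V_1\le2c$. Introduce the closed subsets
\[
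A=\{s\ge0,\ 0\le\zeta\le6\}\ \subset\ W=\{s\ge0,\ -2\le\zeta\le6\}
\]
of $M_2$. On $A$ we have $\dot s<0$. The parts of $W$ lying over compact sets of $(r,z_1)$ are compact, which justifies the choices of small and large functions below.

The function $\dot\zeta$ is coercive in $z_3$. We describe the construction on a half where $\dot\zeta\to\pm\infty$ as $z_3\to\pm\infty$. On a half where the opposite holds, reverse the direction of the $z_3$-axis. The two halves of $\{s\ge0\}$ are disjoint closed sets, so both are treated at once.

\medskip\noindent\textbf{Step 2.}
By coercivity there is a smooth function $b$ on $M_2$ such that, for $s\ge0$,
\begin{equation}\label{b}
\begin{aligned}
\dot\zeta&>4|\dot s|/\delta(s)&&\text{if }\zeta\in\{-2\}\cup[0,3]\text{ and }z_3\ge b-1,\\
\dot\zeta&<-4|\dot s|/\delta(s)&&\text{if }\zeta\in\{-1\}\cup[4,6]\text{ and }z_3\le b+1.
\end{aligned}
\end{equation}
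Fix a smooth proper function $\mu\ge0$ on $\R$ such that $\mu(1)=0$, $\mu'(\zeta)$ has the sign of $\zeta-1$, and
\[
\mu(\zeta)<\zeta+3\ \text{ on }[-2,2),\qquad\mu(\zeta)=\zeta+3\ \text{ on }[2,6].
\]
Let $\chi_1(r,z_1)$ be a cutoff equal to $0$ near $O_1$ and to $1$ on $\{s\ge0\}$. Put
\[
V_2=V_1+\varepsilon\big[(1-\chi_1)\Psi_1(z_2,\alpha_1)+\chi_1\mu(\zeta)\big],\qquad P=V_1+\varepsilon(\zeta+3).
\]
Here $\varepsilon(r,z_1)>0$ is smooth, equal to $1$ near $O_1$, and small on $\{s\ge0\}$. As in Lemma \ref{lem:back}, $V_2$ is admissible. Its derivative $\partial_2V_2$ vanishes exactly on $z_2=\alpha_1$, where $V_2=V_1$ and $dV_2=dV_1$.

For $s\ge0$ we have $\dot V_2=\dot V_1+\dot\varepsilon\mu+\varepsilon\mu'\dot\zeta$. On each of the sets in \eqref{eps} below, $\mu'\dot\zeta$ is bounded above, locally uniformly in $(r,z_1)$. By \eqref{zones}, we can therefore fix $\varepsilon$ so that, for $s\ge0$,
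\begin{equation}\label{eps}
\begin{aligned}
\dot V_2&<-\omega(V_2)&&\text{if }1\le\zeta\le5,\ z_3\le b+2,\\
\dot V_2&<-\hat\rho(V_2)&&\text{if }1\le\zeta\le5,\ z_3\le b+2,\ s\le3,\\
\dot V_2&<-\hat\rho(V_2)&&\text{if }\zeta\in\{-2,-1\},\ z_3\ge b,
\end{aligned}
\end{equation}
and also
\begin{equation}\label{eps2}
\Theta(V_1+21\varepsilon)\le s+\delta(s).
\end{equation}

For a cutoff $\psi$, define the mixed rate $\rho_\psi=(1-\psi)\hat\rho+\psi\omega$. Let $\psi_2$ be a cutoff on $M_2$, supported in $A\cap\{s\ge2\}$ and equal to $1$ on $\{s\ge3,\ 1\le\zeta\le5\}$. By \eqref{zones}, Lemma \ref{lem:out} applies to $V_2$ with $R=\rho_{\psi_2}(V_2)$. Its intervals are unbounded above where $\zeta<1$ and unbounded below where $\zeta>1$.

By \eqref{eps}, $b$ is a selection on the closed set $\{s\ge0,\ \zeta\in\{-2,-1\}\cup[1,5]\}$. Extend it by Lemma \ref{lem:sel}. Increasing a selection where $\zeta<1$, or decreasing it where $\zeta>1$, gives another selection. So there is a smooth selection $\beta$ such that, for $s\ge0$,
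\begin{equation}\label{beta}
\beta=b\ \text{ if }\zeta\in\{-2,-1\}\cup[1,5],\quad\ \beta\ge b\ \text{ if }\zeta\in[0,1],\quad\ \beta\le b\ \text{ if }\zeta\in[5,6].
\end{equation}

Let $U$ be the complement of the closed set $A\cup\{s\ge0,\ \zeta\le-1\}$. Since $F_1\ne0$ on that set, $U$ contains $\Gamma_2$. Also $\psi_2=0$ on $U$. Lemma \ref{lem:join} gives an admissible pair $(\tilde V_2,\alpha_2)$, equal to $(V_2,\beta)$ outside $U$, with
\begin{equation}\label{two}
X_{\alpha_2}\tilde V_2<-\rho_{\psi_2}(\tilde V_2)\ \text{ on }M_2^*,\qquad V_1-\varepsilon\le\tilde V_2\le P\ \text{ on }W.
\end{equation}
The last bound can be met because $\mu<\zeta+3$ on $[-1,0]$. The function $\alpha_2$ inherits \eqref{beta}.

\medskip\noindent\textbf{Step 3.}
We construct a Lyapunov function for the auxiliary system $\dot z_1=F_1$, $\dot z_2=F_2$, $\dot z_3=v$, together with a smooth feedback $v$ on $M_3^*$.

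\smallskip\noindent\emph{(a) The two channels.}
Choose a smooth function $d(r,z_1)$ so negative that the following hold over $W$:
\begin{equation}\label{d}
\begin{gathered}
d<\alpha_2-2,\qquad\dot\zeta<0\ \text{ and }\ \dot P<-\hat\rho(P)\ \text{ for }z_3\le d,\\
Q:=\frac{\Psi_2(z_3,\alpha_2)}{\Psi_2(d,\alpha_2)}\le2\ \text{ for }d-1\le z_3\le\alpha_2+2.
\end{gathered}
\end{equation}
This is possible because $\dot P=\dot V_1+\dot\varepsilon(\zeta+3)+\varepsilon\dot\zeta$, and $\Psi_2$ is a polynomial of even degree in its first argument. Choose a smooth $d_-$ on $W$ with $d-1\le d_-\le\alpha_2-1$, equal to $d-1$ for $\zeta\ge-1$ and to $\alpha_2-1$ for $\zeta=-2$. The slow channel $\mathcal S$ and the fast channel $\mathcal F=\mathcal F_1\cup\mathcal F_2$ are
\begin{align*}
\mathcal S&=\{s\ge0,\ 0\le\zeta\le6,\ |z_3-\alpha_2|\le1\},\\
\mathcal F_1&=\{s\ge0,\ -1\le\zeta\le6,\ d-1\le z_3\le d\},\\
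\mathcal F_2&=\{s\ge0,\ -2\le\zeta\le-1,\ d_-\le z_3\le\alpha_2+1\}.
\end{align*}
Note that $\mathcal S\cap\mathcal F=\emptyset$.

\smallskip\noindent\emph{(b) The gates.}
Let
\[
\mathcal B=\{s\ge0,\ 2\le\zeta\le5,\ d-1\le z_3\le\alpha_2+2\}.
\]
On $\mathcal B$ we have $\alpha_2=b$ and $\tilde V_2=V_2=P$. For each integer $j\ge2$, choose a smooth $\nu_j(r)>0$ such that
\begin{equation}\label{thin}
2\nu_j\le\delta(j),\qquad 3\nu_j|\dot\zeta/\dot s|<\tfrac12\ \text{ on }\mathcal B\cap\{|s-j|\le1\}.
\end{equation}
The $j$th gate is
\[
\mathcal G_j=\{|s-j|\le\nu_j,\ \tfrac52\le\zeta\le\tfrac92,\ d\le z_3\le\alpha_2+1\}.
\]
Let $\chi$ be a cutoff equal to $1$ on all gates and supported in $\operatorname{int}\mathcal B\cap\bigcup_j\{|s-j|<2\nu_j\}$. Let $\Delta_j(r)$ be the maximum of $\alpha_2+1-d$ over the points of $\mathcal G_j$ with the given $r$. Choose a smooth function $v_1$ so negative that
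\begin{equation}\label{v1}
v_1<\min(\dot\alpha_2,\dot d)\ \text{ on }\mathcal B,\qquad v_1<\dot d-\Delta_j|\dot s|/\nu_j\ \text{ on }\mathcal G_j .
\end{equation}

\smallskip\noindent\emph{(c) A common Lyapunov function.}
Let $\lambda(r,z_1)$ be smooth, with $0<\lambda\le\varepsilon$. Put $V_3=\tilde V_2+\Lambda\Psi_2(z_3,\alpha_2)$, where $\Lambda>0$ is $C^1$, equals $1$ near $O_2$, and equals $(P+\lambda-\tilde V_2)/\Psi_2(d,\alpha_2)$ near $W$. This quotient is positive on $W$ by \eqref{two}. By Lemma \ref{lem:back}, $V_3$ is admissible. Over $W$,
\[
V_3=\tilde V_2+(P+\lambda-\tilde V_2)\,Q .
\]
Thus $V_3=P+\lambda$ on the surface $z_3=d$, and $V_3=P+\lambda Q$ on $\mathcal B$. None of the earlier choices depends on $\lambda$. By \eqref{d} and the first line of \eqref{eps}, we can fix $\lambda$ so small that
\begin{equation}\label{lam}
\begin{aligned}
L_3V_3+\dot d\,\partial_3V_3&<-\hat\rho(V_3)&&\text{on }z_3=d\text{ over }W,\\
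L_3V_3+v_1\partial_3V_3&<-\omega(V_3)&&\text{on }\mathcal B .
\end{aligned}
\end{equation}

Put $\tau=\Theta(V_3)$. On $\mathcal S\cup\mathcal F\cup\mathcal B$ we have $Q\le2$, and so $V_3\le2(P+\lambda)-\tilde V_2\le V_1+21\varepsilon$. Over $A$ we have $V_3\ge V_2\ge V_1$. By \eqref{eps2},
\begin{equation}\label{close}
\tau\le s+\delta(s)\ \text{ on }\mathcal S\cup\mathcal F\cup\mathcal B,\qquad\tau\ge s\ \text{ on }\mathcal S\cup\mathcal B .
\end{equation}

\smallskip\noindent\emph{(d) The auxiliary feedback.}
Let $\psi_3$ be a cutoff supported in $\mathcal S\cap\{s\ge2\}$ and equal to $\psi_2$ on $z_3=\alpha_2$. We require of $v_0$ that
\begin{equation}\label{v0}
L_3V_3+v_0\partial_3V_3<-\rho_{\psi_3}(V_3)\quad\text{on }M_3^*,
\end{equation}
and that, over $W$,
\begin{equation}\label{walls}
\begin{aligned}
v_0&<\dot\alpha_2&&\text{on }z_3=\alpha_2+1,&\qquad v_0&>\dot\alpha_2&&\text{on }z_3=\alpha_2-1,\\
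v_0&>\dot d_-&&\text{on }z_3=d_-,&v_0&<\dot d&&\text{on }z_3=d,\ \zeta\ge-1.
\end{aligned}
\end{equation}
These requirements can be met at each point. Where $\partial_3V_3=0$, inequality \eqref{v0} holds by \eqref{two} and Lemma \ref{lem:back}. The first three conditions in \eqref{walls} bound $v_0$ from the same side as \eqref{v0}, since $\partial_3V_3$ has the sign of $z_3-\alpha_2$. The fourth surface is disjoint from the other three, and on it any value slightly below $\dot d$ works by \eqref{lam}. The inequalities are strict and the surfaces are closed, so the permitted values form an interval field.

Let $v_0$ be a smooth selection, and put
\[
v=(1-\chi)v_0+\chi v_1,\qquad\psi=1-(1-\chi)(1-\psi_3),\qquad Y=L_3+v\partial_3 .
\]
By \eqref{lam} and \eqref{v0}, and then by \eqref{clock},
\begin{equation}\label{dec}
YV_3<-\rho_\psi(V_3)\le-\omega(V_3),\qquad Y\tau<-\hat\rho(V_3)/V_3\quad\text{on }M_3^* .
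\end{equation}
In particular, every solution of $Y$ enters $\{V_3<c\}$ in finite time. By \eqref{v1} and the location of the support of $\chi$, the feedback $v$ satisfies \eqref{walls}, except possibly on $z_3=\alpha_2-1$ where $\chi\neq0$.

\smallskip\noindent\emph{(e) The cost of slow motion.}
Let $\Sigma=\bigcup_{j\ge2}[j-2\delta(j),\,j+2\delta(j)]$. For a given solution of $Y$, call a time \emph{exceptional} if the solution is then in $\mathcal S$ with $s\ge2$ and $s\notin\Sigma$. We claim that the values of $s$ at all exceptional times lie in a single interval $[j,j+1]$.

Start at an exceptional time, and let $j=\lfloor s\rfloor$. In $\mathcal S$ the coordinate $s$ decreases, and $\chi=0$ until $s=j+2\nu_j$. By \eqref{b}, \eqref{beta} and \eqref{walls}, the solution stays in $\mathcal S$ until then. During this period $s$ drops by at least $\delta(j)$. Outside $[3,4]$, the coordinate $\zeta$ moves towards that interval with $|d\zeta/ds|>4/\delta(j)$, and it cannot leave the interval. Hence $\zeta\in[3,4]$ when $s=j+2\nu_j$.

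From then on, as long as $z_3>d$ and $s\ge j-\nu_j$, we have $z_3\le\alpha_2+1$, and \eqref{thin} gives $\frac52<\zeta<\frac92$. So the solution lies in $\mathcal G_j$ when $|s-j|\le\nu_j$. By \eqref{v1}, $z_3-d$ would drop by more than $\Delta_j$ during a complete crossing of the gate. Therefore $z_3$ reaches $d$, and the solution enters $\mathcal F_1$.

By \eqref{d} and \eqref{walls}, a solution can leave $\mathcal F_1$ only into $\mathcal F_2$ or through $s=0$. By \eqref{b}, \eqref{beta} and \eqref{walls}, it can leave $\mathcal F_2$ only through $s=0$. At such an exit $\tau<1$ by \eqref{close}, and $\tau$ keeps decreasing afterwards. At an exceptional time, however, $\tau\ge s\ge2$. So no exceptional time occurs after the gate, and the claim follows.

Consequently, whenever $\psi>0$ along the solution, $s$ belongs to $\Sigma\cup[j,j+1]$ for one fixed $j\geq2$. By \eqref{close}, $\tau$ then belongs to
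\[
[j,\,j+1+\delta(j)]\ \cup\ \bigcup_{l\ge2}[l-2\delta(l),\,l+4\delta(l)],
\]
a set of measure less than $2$. Define
\[
H(m)=\int\psi\,\frac{\hat\rho(V_3)}{V_3}\,dt,
\]
where the integral is taken along the forward solution of $Y$ from $m$. By \eqref{dec}, the integrand is at most $-Y\tau$, and $\tau$ is strictly decreasing. Hence $0\le H\le2$.

\smallskip\noindent\emph{(f) Proof of $(\mathrm C_3)$.}
The integrand is $C^1$ and vanishes on $\{V_3<c\}$. The flow of $Y$ is smooth on $M_3^*$ and enters that set in finite time. Hence $H$ is $C^1$, vanishes near $O_3$, and satisfies $YH=-\psi\hat\rho(V_3)/V_3$. The function $V=V_3\exp H$ is therefore admissible. By \eqref{dec},
\[
YV=\big(YV_3-\psi\hat\rho(V_3)\big)\exp H<-2\rho(V_3)\exp H\le-\rho(V).
\]
The last inequality uses $\rho(V)\le\rho(V_3)\exp((1+\theta)H)$ and $\exp(2\theta)\le2$. Where $\partial_3V=0$, we have $YV=L_3V$. This proves $(\mathrm C_3)$.

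\medskip\noindent\textbf{Step $i$ $(i=4,\dots,n)$.}
Assume $(\mathrm C_{i-1})$. Apply Lemma \ref{lem:out} with $R=\rho(V)$, and then Lemma \ref{lem:join} with $U=M_{i-1}$. This gives an admissible pair satisfying \eqref{fast} on $M_{i-1}^*$. Lemma \ref{lem:back} with $\Lambda=1$ then gives $(\mathrm C_i)$.

\medskip\noindent\textbf{Final step.}
Apply Lemmas \ref{lem:out} and \ref{lem:join} in the same way to $(\mathrm C_n)$. The result is an admissible pair $(V,\alpha_n)$ satisfying \eqref{fast} on $M_n^*$. This $\alpha_n$ is used in \eqref{ctrl}.

\section{Proofs of the main results}\label{appB}

\begin{proof}[Proof of Theorem \ref{th1}]
By Section \ref{sec31} we may assume $I=\R$. Carry out Appendix \ref{appA} with $\kappa=\pi/(2\theta T)$. The feedback \eqref{ctrl} is continuous in $(x,r)$ and smooth for $x\ne\bar e_n(r)$. For each $r$, the function $V(r,\cdot)$ satisfies the hypotheses of Lemma \ref{lem:lyap} for the closed-loop error system. Hence $\bar e_n(r)$ is fixed-time stable with bound $T$. Along each solution the transformed output is bounded, so the original output stays in a compact subset of $I$.
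\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(1)$\Rightarrow$(3). The function $x_1|_E$ has no local extremum at a point of a branch. By Assumption \ref{ass2} the branch is regular, and Theorem \ref{th1} applies.

(3)$\Rightarrow$(2). Take $l=0$.

(2)$\Rightarrow$(1). Let $m(r)$ be the closed-loop equilibrium, and fix $r_0$. Kurzweil's theorem \cite{Kur} states that an asymptotically stable equilibrium of a continuous vector field has a smooth strict Lyapunov function. Its small sublevel sets are arbitrarily small compact neighbourhoods of $m(r_0)$. On the boundary of such a set, the derivative of the function remains negative for all $r$ near $r_0$. The set is then forward invariant, so it contains the globally attracting point $m(r)$. Thus $m$ is continuous. The plant components of $m(r)$, together with $k(m(r),r)$, form a branch.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
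The steady states are the three lines $x_2\in\{-1,0,1\}$, $u=0$, and each is a regular branch. Let the closed-loop equilibrium be $(0,a)$. By the symmetry $(x,u)\mapsto(-x,-u)$, we may assume $a\in\{0,1\}$.

The feedback has no zero on the line $x_2=-1$, since a zero would be a second equilibrium. So this line can be crossed in one direction only. A solution that starts at $(x_1(0),a)$ and ends at $(0,a)$ therefore stays in $x_2>-1$. There $\dot x_1\ge-2/(3\sqrt3)$, which gives $T\ge\frac{3\sqrt3}{2}x_1(0)$. Let $x_1(0)\uparrow h$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
On $I_0$ the transformation $\xi$ preserves the smallness of the derivatives of $y_d$, so assume $I=\R$. Put $r=\hat e_1=y_d$. Solve the equations $f_i(\hat e_1,\dots,\hat e_{i+1})=\frac{d}{dt}\hat e_i$ successively for $\hat e_{i+1}$ near $e_{i+1}(r)$. For small $\eta$, the implicit function theorem gives $\hat e_{i+1}$ as a smooth function of $(y_d,\dots,y_d^{(i)})$, with $\hat e-e(r)=O(\eta)$.

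Put $z_i=x_i-\hat e_i$, and choose $u$ so that $z_{n+1}=\alpha_n(r,\bar z_n)$. On compact sets,
\[
\dot z_i=f_i(\hat e+z)-f_i(\hat e)=F_i+O(\eta|\bar z_{i+1}|)=F_i+O(\eta\|\bar z_n\|^{w_i-1}).
\]
Take a constant $C$ larger than all initial values of $V$, uniformly for small $\eta$. On the compact set $\{r\in I_0,\ V\le C\}$, these errors and the term $\dot r\,\partial V/\partial r$ change $\dot V$ by $O(\eta\|\bar z_n\|^{N-1})$. On the same set, Lemma \ref{lem:in}(a) and \eqref{fast} give $X_{\alpha_n}V+\rho(V)\le-c_0\|\bar z_n\|^{N-1}$ with $c_0>0$.

For small $\eta$ it follows that $\dot V\le-\rho(V)$ on this set. The solution therefore stays in it, and $V=0$ for $t\ge T$.
\end{proof}

\end{document}
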